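\documentclass[a4paper,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\transpose}{\text{T}}
\newcommand{\hermitian}{\text{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Convergence and Exact Pruning Rates of Variational Block-Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that variational block-sparse Bayesian learning (VA-BSBL) with Jeffreys' hyperprior converges for every dictionary and every initialization. This iteration is the expectation-maximization (EM) algorithm of sparse Bayesian learning (SBL). The result holds for every observation if the noise precision is known, and for almost every observation if it is estimated. The stationary points need not be isolated or nondegenerate.

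We also determine the asymptotic form of the trajectory. After $n$ iterations, each hyperparameter is asymptotic to a constant times a finite product of rational powers of $n$, $\ln n$, $\ln\ln n$, and so on. The limit satisfies the Karush--Kuhn--Tucker (KKT) conditions and has the largest support among all solutions with the same covariance matrix. Whenever a block is pruned, the log-marginal likelihood approaches its limit exactly at rate $1/n$, with a rational constant.

These results follow from a general theorem on descent in logarithmic coordinates for nonconvex analytic functions, where the \L ojasiewicz finite-length argument fails. The same theorem proves convergence of mirror descent with the logarithmic barrier on any polytope.
\end{abstract}

\section{Introduction}
Sparse Bayesian learning (SBL) assigns a Gaussian prior of unknown precision to each weight of a linear model and estimates these precisions from the data \cite{tipping}. A component is pruned when its precision diverges. The reference algorithm is expectation-maximization (EM) \cite{wipfrao} or, equivalently, a variational Bayesian iteration \cite{bishop}. Both extend to block-sparse Bayesian learning (BSBL) \cite{zhang,babacan}. In statistics, the same recursion is the EM algorithm for variance components \cite{dlr}.

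M\"oderl \emph{et al.} \cite{moderl}, extending \cite{shutin}, determine the long-run behavior of variational BSBL (VA-BSBL) when a \emph{single} hyperparameter is updated and all others are frozen. The resulting scalar sequence is monotone, so it tends either to a fixed point or to infinity. Their fast algorithm, F-BSBL, jumps to this limit. VA-BSBL itself, however, updates all hyperparameters together. Does the joint iteration have a limit? Is its set of pruned blocks well defined, and how fast are they pruned?

To the best of our knowledge, these questions are open for general dictionaries, even for blocks of size one. The theory of EM gives convergence of the objective, but convergence of the iterates requires further assumptions, such as isolated stationary points \cite{wu}. Moreover, a zero variance is a fixed point of its update whether or not it is optimal \cite{wipfnag}. Rates are available for the decoupled denoising problem \cite{yu}, and \cite{balaji} places the common SBL updates in the majorization-minimization framework.

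The standard tool for non-isolated stationary points is the \L ojasiewicz inequality, which bounds the length of the trajectory \cite{absil,attouch}. It does not apply here. VA-BSBL is essentially gradient descent in the \emph{logarithms} of the hyperparameters, and in these coordinates the trajectory has infinite length as soon as one block is pruned. Its steps are then of order $1/n$, which is not summable, so they could in principle carry the remaining hyperparameters along a continuum of stationary points forever.

The same obstacle is known in optimization. For Dikin's affine scaling method \cite{dikin}, convergence of the iterates has been shown for linear programs \cite{tsuchiya} and for classes of quadratic programs \cite{tseng}. For Bregman gradient methods, the iterate convergence theorems of \cite{bbt,bstv} do not cover the logarithmic barrier at boundary points.

\subsection*{Contribution}
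This work establishes three results.
\begin{itemize}
\item Descent in logarithmic coordinates for an arbitrary analytic function has a finite asymptotic expansion in iterated logarithms, with orthogonal rational coefficient vectors (Theorem~\ref{thm:general}).
\item VA-BSBL converges to a KKT point for every dictionary. We obtain the asymptotic form of every hyperparameter and the exact rate of the marginal likelihood (Theorem~\ref{thm:bsbl}), and we characterize the support of the limit (Corollary~\ref{cor:support}).
\item Mirror descent with the logarithmic barrier and a small constant step converges to a KKT point for every analytic objective on a polytope (Corollary~\ref{cor:mirror}).
\end{itemize}

Several ideas come from earlier work. The control function in Lemma~\ref{lem:reduction} is modeled on the one used by Kurdyka, Mostowski and Parusi\'nski to prove Thom's gradient conjecture \cite{kmp}, and it is related to the local potential function in \cite{tsuchiya}. The Lyapunov function in Lemma~\ref{lem:direction} is an analog of the normalized margin of homogeneous networks \cite{lyu,ji}. Expansions in iterated logarithms are known in two convex settings, namely logistic regression \cite{soudry} and gradient flows for quiver representations \cite{hkkp}. Our main step is a reduction that needs neither convexity nor homogeneity, works in discrete time, and can be repeated until no direction of escape is left.

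\section{Overview of the BSBL Framework}
\subsection{System Model}
We observe the length-$N$ vector
\begin{equation}\label{eq:model}
\bm y=\sum_{i=1}^K\bm\Phi_i\bm x_i+\bm v
\end{equation}
where each $\bm\Phi_i$ is a nonzero $N\times d_i$ matrix and $\bm v$ is white Gaussian noise with precision $\lambda$. The model is real ($\rho=\frac12$) or complex ($\rho=1$). Nothing else is assumed about the dictionary $\bm\Phi=[\bm\Phi_1\cdots\bm\Phi_K]$. We write $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$.

\subsection{BSBL Probabilistic Model}
Given the hyperparameters $\gamma_i$, the blocks $\bm x_i$ are independent zero-mean Gaussian vectors with precision matrices $\gamma_i\bm D_i$, where $\bm D_i$ is known and positive definite. The hyperprior is Jeffreys' density $p(\gamma)=\gamma^{-1}$. We treat the noise as block $0$ by setting $\bm x_0=\bm v$, $\bm\Phi_0=\bm D_0=\bm I$, $d_0=N$ and $\gamma_0=\lambda$.

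Let $\mathcal I$ index the estimated hyperparameters. We consider two settings.
\begin{itemize}
\item[(S1)] The noise precision is fixed, $\mathcal I=\{1,\dots,K\}$, and $\bm y$ is arbitrary.
\item[(S2)] The noise precision is estimated under Jeffreys' density, $\mathcal I=\{0,\dots,K\}$, and $\bm y$ lies in no proper subspace spanned by the columns of a (possibly empty) set of blocks.
\end{itemize}
The condition in (S2) holds with probability one under \eqref{eq:model}.

Let $\theta_i=1/\gamma_i$, $\bm\theta=(\theta_i)_{i\in\mathcal I}$ and $\bm A_i=\bm\Phi_i\bm D_i^{-1}\bm\Phi_i^\hermitian$. The covariance matrix of $\bm y$ is $\bm C=\bm C(\bm\theta)=\sum_{i=0}^K\theta_i\bm A_i$. Up to a constant, the log-marginal likelihood equals $-\rho F(\bm\theta)$ with
\begin{equation}\label{eq:F}
F(\bm\theta)=\ln|\bm C|+\bm y^\hermitian\bm C^{-1}\bm y .
\end{equation}
This function is analytic wherever $\bm C$ is positive definite, including at points where some $\theta_i$ vanish.

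\subsection{Variational Bayesian Inference}
Let $\bm\Theta$ be block diagonal with blocks $\theta_i\bm D_i^{-1}$, $i\ge1$. Starting from any $\bm\theta^{[0]}$ with positive entries, VA-BSBL alternates two steps \cite{moderl}. It forms the Gaussian proxy $q_{\bm x}$ with mean and covariance
\begin{equation}\label{eq:proxy}
\hat{\bm x}=\bm\Theta\bm\Phi^\hermitian\bm C^{-1}\bm y,\quad
\hat{\bm\Sigma}=\bm\Theta-\bm\Theta\bm\Phi^\hermitian\bm C^{-1}\bm\Phi\bm\Theta
\end{equation}
evaluated at $\bm\theta^{[n]}$. It then sets
\begin{equation}\label{eq:update}
\gamma_i^{[n+1]}=d_i\big/\big\langle\bm x_i^\hermitian\bm D_i\bm x_i\big\rangle_{q_{\bm x}},\qquad i\in\mathcal I,
\end{equation}
where $\langle\cdot\rangle_{q_{\bm x}}$ denotes expectation and $\bm x_0=\bm y-\bm\Phi\bm x$. No pruning threshold is applied. The next lemma collects elementary properties of this iteration.

\begin{lemma}\label{lem:em}
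Let $\chi_i^{[n]}=\theta_i^{[n]}\,\partial_iF(\bm\theta^{[n]})/d_i$. Then
\begin{align}
\theta_i^{[n+1]}&=\theta_i^{[n]}\big(1-\chi_i^{[n]}\big)>0,\label{eq:mult}\\
F(\bm\theta^{[n+1]})&\le F(\bm\theta^{[n]})+\sum_{i\in\mathcal I}d_i\big[\chi_i^{[n]}+\ln(1-\chi_i^{[n]})\big].\label{eq:emdescent}
\end{align}
In both settings, the iterates remain in a compact set on which $\bm C$ is positive definite.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:em}.
\end{proof}

\section{Descent in Logarithmic Coordinates}\label{sec:general}
In this section, $F$ is an arbitrary real-analytic function on a neighborhood of a compact set $\mathcal K\subset\R_+^J$. Given positive integers $d_1,\dots,d_J$, norms, gradients and orthogonality refer to the inner product
\begin{equation}\label{eq:ip}
\ip{\bm s}{\bm t}=\textstyle\sum_id_is_it_i .
\end{equation}
We write $\bm\theta=e^{-\bm t}$ entrywise and denote the entrywise product by $\circ$. We allow linear constraints, which define the manifold
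\[
\mathcal M=\{\bm t\in\R^J:\bm Be^{-\bm t}=\bm b\}.
\]
Its tangent space is $T(\bm t)=\{\bm s:\bm B(e^{-\bm t}\circ\bm s)=\bm0\}$. For BSBL there are no constraints and $\mathcal M=\R^J$. Let $\bm\zeta(\bm t)$ be the orthogonal projection onto $T(\bm t)$ of the gradient of $\bm t\mapsto F(e^{-\bm t})$.

Throughout, relations between sequences are meant for all sufficiently large $n$, and $\Delta x_n=x_{n+1}-x_n$. The symbols $C$ and $c_0$ denote positive constants that do not depend on $n$ and may change from line to line.

We study sequences $\bm t_n\in\mathcal M$ with $\bm\theta_n=e^{-\bm t_n}\in\mathcal K$ such that, with $\bm\zeta_n=\bm\zeta(\bm t_n)$,
\begin{align}
\Delta\bm t_n&=-\bm\zeta_n+O(\|\bm\zeta_n\|^2),\label{eq:H1}\\
F(\bm\theta_{n+1})&\le F(\bm\theta_n)-c_0\|\bm\zeta_n\|^2.\label{eq:H2}
\end{align}
Let $F_\infty=\lim_nF(\bm\theta_n)$.

The argument has four parts. Lemma~\ref{lem:euler} provides approximate Euler relations. Lemma~\ref{lem:base} puts the iteration into a normal form. Lemma~\ref{lem:direction} shows that a sequence in this form has a rational direction of escape. Lemma~\ref{lem:reduction} shows that the motion orthogonal to this direction is again in normal form, with a logarithmically slower clock.

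A set in $\R^k$ is \emph{globally subanalytic} if it is subanalytic in the product of $k$ projective lines, and a function is so if its graph is. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under Boolean operations, projection and composition \cite{dries}. We call $g$ \emph{admissible} if it is positive and analytic on an open subset of $\mathcal M$ and is globally subanalytic as a function of $\bm\theta$. A \emph{gradient} of a function $g$ on $\mathcal M$ at $\bm t$ is any $\bm\xi\in\R^J$ with $\mathrm dg(\bm t)[\bm s]=\ip{\bm\xi}{\bm s}$ for all $\bm s\in T(\bm t)$.

\begin{lemma}\label{lem:euler}
Let $g$ be admissible. There exist a finite set $\mathcal E\subset\mathbb Z^J\times\mathbb Z$ and a constant $C$ with the following property. For each $\bm t$ in the domain of $g$, there are at most $C$ pairs $(\bm\mu_j,\nu_j)\in\mathcal E$ and numbers $\sigma_j>0$ such that
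\begin{align}
\big\|(\bm t,-\ln g(\bm t))-\textstyle\sum_j\sigma_j(\bm\mu_j,\nu_j)\big\|&\le C,\label{eq:trop}\\
|\ip{\bm p}{\bm\mu_j}-\nu_j|\le Ce^{-\sigma_j}(1&+\|\bm p\|)\label{eq:euler}
\end{align}
for all $j$ and every gradient $\bm p$ of $-\ln g$ at $\bm t$. In particular, there is $c_0>0$ such that $\|\bm p\|\ge c_0$ whenever $g(\bm t)\le c_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:euler}.
\end{proof}

\begin{definition}\label{def:structure}
Let $V\subseteq\R^J$ be spanned by rational vectors, with orthogonal projector $\bm\Pi$. A \emph{descent structure} for $(\bm t_n)$ on $V$ consists of an admissible function $g$ defined at the points $\bm t_n$, gradients $\bm\xi_n$ of $g$ at $\bm t_n$, vectors $\bm\tau_n\in V$, positive numbers $g_n\to0$, and bounded numbers $h_n\ge0$, such that for some $\varepsilon\in(0,1]$
\begin{gather}
\bm\tau_n=\bm\Pi\bm t_n+O(g_n^\varepsilon),\quad g(\bm t_n)=g_n\big(1+O(g_n^\varepsilon)\big),\label{eq:D1}\\
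g_n-g_{n+1}\ge h_n\|\bm\xi_n\|^2,\label{eq:D2}\\
\Delta\bm\tau_n=-h_n\bm\xi_n+O(g_n-g_{n+1}).\label{eq:D3}
\end{gather}
Its \emph{clock} is $H_n=\sum_{j<n}h_j$.
\end{definition}

The constant in \eqref{eq:D2} must be one, as it is for a gradient flow. Condition \eqref{eq:H2} is weaker, so the objective and the iterates have to be corrected.

\begin{lemma}\label{lem:base}
Under \eqref{eq:H1} and \eqref{eq:H2}, either $(\bm t_n)$ is eventually constant, or it has a descent structure on $\R^J$ with $h_n\to1$ and
\begin{equation}\label{eq:Fg}
F(\bm\theta_n)-F_\infty=g_n+O(g_n-g_{n+1}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

For any descent structure we define
\begin{align*}
\ell_n&=-\ln g_n, & \delta_n&=1-g_{n+1}/g_n,\\
\bm p_n&=-\bm\xi_n/g(\bm t_n), & k_n&=h_ng(\bm t_n)^2/g_n .
\end{align*}
Lemma~\ref{lem:euler} gives $\|\bm p_n\|\ge c_0$. Hence, \eqref{eq:D1}--\eqref{eq:D3} imply
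\begin{gather}
k_n\|\bm p_n\|^2\le\delta_n\le\Delta\ell_n,\quad k_n(1+\|\bm p_n\|)=O(\delta_n),\label{eq:N1}\\
\Delta\bm\tau_n=k_n\bm p_n+O(g_n^\varepsilon\delta_n).\label{eq:N2}
\end{gather}
For every $\varepsilon\in(0,1]$, the inequality $(1-\delta)^\varepsilon\le1-\varepsilon\delta$ yields
\begin{equation}\label{eq:sum}
g_n^\varepsilon-g_{n+1}^\varepsilon\ge\varepsilon g_n^\varepsilon\delta_n,\qquad\textstyle\sum_{j\ge n}g_j^\varepsilon\delta_j\le g_n^\varepsilon/\varepsilon .
\end{equation}
All of these relations remain valid if $\varepsilon$ is decreased.

\begin{lemma}\label{lem:direction}
In a descent structure, $\bm\tau_n/\ell_n$ converges to a rational vector $\bm\omega\in V$. Moreover, for sufficiently small $\varepsilon>0$,
\begin{equation}\label{eq:sharp}
k_n\,|\ip{\bm p_n}{\bm\omega}-1|=O(g_n^\varepsilon\delta_n).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:direction}.
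\end{proof}

\begin{lemma}\label{lem:reduction}
In a descent structure, $g_nH_n\to\|\bm\omega\|^2$. If $\bm\omega=\bm0$, then $\bm\Pi\bm t_n$ converges. If $\bm\omega\ne\bm0$, then
\begin{equation}\label{eq:component}
\ip{\bm\omega}{\bm t_n}/\|\bm\omega\|^2-\ln H_n
\end{equation}
converges, and $(\bm t_n)$ has a descent structure on $V\cap\bm\omega^\perp$ whose clock satisfies $H_n'\sim\|\bm\omega\|^2\ln H_n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

Let $\ln_1n=\ln n$ and $\ln_{k+1}n=\ln(\ln_kn)$.

\begin{theorem}\label{thm:general}
Under \eqref{eq:H1} and \eqref{eq:H2}, there exist $m\in\{0,\dots,J\}$, nonzero pairwise orthogonal vectors $\bm\omega_1,\dots,\bm\omega_m\in\mathbb Q^J$, and $\bm t_*\in\R^J$ such that
\begin{equation}\label{eq:expansion}
\bm t_n=\sum_{k=1}^m\bm\omega_k\ln_kn+\bm t_*+o(1).
\end{equation}
In particular, $\bm\theta_n$ converges. With $\bm\omega_1=\bm0$ if $m=0$,
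\begin{equation}\label{eq:rate}
\lim_{n\to\infty}n\big(F(\bm\theta_n)-F_\infty\big)=\|\bm\omega_1\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
An eventually constant sequence satisfies the claim with $m=0$. Otherwise, Lemma~\ref{lem:base} gives a descent structure on $V_1=\R^J$ with clock $H_n^{(1)}\sim n$. Lemma~\ref{lem:reduction} gives $ng_n\to\|\bm\omega_1\|^2$, where $\bm\omega_1$ is the direction of this structure. Thus, $g_n-g_{n+1}=o(1/n)$, and \eqref{eq:rate} follows from \eqref{eq:Fg}.

As long as the direction $\bm\omega_k$ of the $k$th structure is nonzero, Lemma~\ref{lem:reduction} provides a structure on $V_{k+1}=V_k\cap\bm\omega_k^\perp$. The dimension drops each time, so $\bm\omega_{m+1}=\bm0$ for some $m\le J$. The projection of $\bm t_n$ onto $V_{m+1}$ then converges. By induction on $k$, the sequence $\ln H_n^{(k)}-\ln_kn$ converges for $k\le m$. Decomposing $\bm t_n$ along $\bm\omega_1,\dots,\bm\omega_m$ and $V_{m+1}$ and using \eqref{eq:component} proves \eqref{eq:expansion}.

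By \eqref{eq:expansion}, each entry of $\bm t_n$ has a limit in $[-\infty,\infty]$. The value $-\infty$ is excluded because $\mathcal K$ is bounded. Hence, $\bm\theta_n$ converges.
\end{proof}

\subsubsection*{Discussion of Theorem~\ref{thm:general}}
The case $m=0$, in which the limit is an interior point, is the classical one \cite{absil}. For $m\ge1$, the trajectory evolves on a hierarchy of time scales. It escapes along $\bm\omega_1$ in time $n$, while its orthogonal part descends a new objective in time $\ln n$, and so forth. Each scale uses up one dimension. A finite-length argument is needed only on the last one.

\section{Convergence of VA-BSBL}
We return to the function $F$ in \eqref{eq:F}. The weights in \eqref{eq:ip} are now the block sizes $d_i$, $i\in\mathcal I$.

\begin{theorem}\label{thm:bsbl}
In settings (S1) and (S2), the following statements hold for every dictionary and every positive initialization.
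\begin{enumerate}
\item There exist $m\le|\mathcal I|$, nonzero pairwise orthogonal rational vectors $\bm\omega_1,\dots,\bm\omega_m$, and constants $C_i>0$ such that, for all $i\in\mathcal I$,
\begin{equation}\label{eq:gamma}
\gamma_i^{[n]}\sim C_i\,n^{\omega_{1,i}}(\ln n)^{\omega_{2,i}}\cdots(\ln_{m-1}n)^{\omega_{m,i}} .
\end{equation}
If $m=0$, this reads $\gamma_i^{[n]}\to C_i$, and we set $\bm\omega_1=\bm0$.
\item The variances $\bm\theta^{[n]}$ converge to a point $\bm\theta^\infty$, and the proxy mean and covariance in \eqref{eq:proxy} converge.
\item For all $i\in\mathcal I$,
\begin{equation}\label{eq:slope}
\gamma_i^{[n]}/n\to\partial_iF(\bm\theta^\infty)/d_i .
\end{equation}
In particular, $0\le\omega_{1,i}\le1$, and the KKT conditions $\partial_iF(\bm\theta^\infty)\ge0$ and $\theta_i^\infty\partial_iF(\bm\theta^\infty)=0$ hold.
\item The objective satisfies
\begin{equation}\label{eq:bsblrate}
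n\big(F(\bm\theta^{[n]})-F(\bm\theta^\infty)\big)\to\sum_{i\in\mathcal I}d_i\,\omega_{1,i}^2 .
\end{equation}
This limit is positive if, and only if, some hyperparameter diverges.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:em}, the iterates lie in a compact set near which $F$ is analytic. The function $\chi+\ln(1-\chi)$ is concave, with its unique maximum $0$ at $\chi=0$. Since $F(\bm\theta^{[n]})$ is bounded, \eqref{eq:emdescent} forces $\bm\chi^{[n]}\to\bm0$.

Let $\bm t_n=\ln\bm\gamma^{[n]}$. For the inner product \eqref{eq:ip} we have $\bm\zeta_n=-\bm\chi^{[n]}$. Taking logarithms in \eqref{eq:mult} gives \eqref{eq:H1}, and \eqref{eq:emdescent} gives \eqref{eq:H2} with $c_0=\frac13$. Theorem~\ref{thm:general} now yields statements 1 and 4. It also yields statement 2, because \eqref{eq:proxy} is continuous in $\bm\theta$.

Finally, \eqref{eq:mult} implies
\begin{equation}\label{eq:increment}
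\gamma_i^{[n+1]}-\gamma_i^{[n]}=\frac{\partial_iF(\bm\theta^{[n]})}{d_i(1-\chi_i^{[n]})}\to\frac{\partial_iF(\bm\theta^\infty)}{d_i},
\end{equation}
which proves \eqref{eq:slope}. The limit in \eqref{eq:slope} is nonnegative, and it is zero if $\gamma_i^{[n]}$ is bounded. The bounds on $\omega_{1,i}$ follow from $c_0\le\gamma_i^{[n]}\le Cn$.
\end{proof}

If the matrices $\bm A_i$ are linearly dependent, then different vectors $\bm\theta$ can give the same covariance matrix, and thus the same marginal likelihood. For example, they are dependent for a uniform linear array with at least twice as many grid points as antennas. The next result shows that VA-BSBL selects a \emph{least} sparse vector among the equivalent ones.

\begin{corollary}\label{cor:support}
Let $\bm\theta'$ have nonnegative entries and satisfy $\bm C(\bm\theta')=\bm C(\bm\theta^\infty)$. Then $\theta_i'>0$ implies $\theta_i^\infty>0$.
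\end{corollary}
\begin{proof}
Let $\bm\psi=\bm\theta'-\bm\theta^\infty$ and $R_n=\sum_i\psi_id_i\gamma_i^{[n]}$. Since $\sum_i\psi_i\bm A_i=\bm0$, the sum $\sum_i\psi_i\partial_iF$ vanishes identically. The identity in \eqref{eq:increment} therefore gives
\[
\Delta R_n=\sum_i\psi_id_i\gamma_i^{[n]}\frac{(\chi_i^{[n]})^2}{1-\chi_i^{[n]}} .
\]
If $\psi_i<0$, then $\theta_i^\infty>0$ and $\gamma_i^{[n]}$ is bounded. Hence, $\sum_i|\psi_i|d_i\gamma_i^{[n]}\le|R_n|+C$, and
\[
|\Delta R_n|\le C\|\bm\chi^{[n]}\|^2(1+|R_n|).
\]
By \eqref{eq:H2}, $\sum_n\|\bm\chi^{[n]}\|^2<\infty$, so $R_n$ is bounded. Thus, $\gamma_i^{[n]}$ is bounded whenever $\psi_i\ne0$. It follows that $\theta_i^\infty=0$ implies $\theta_i'=0$.
\end{proof}

\section{Analysis of VA-BSBL}
\subsection{Why Is VA-BSBL Slow?}
Consider setting (S1), and call block $i$ \emph{strictly pruned} if $\partial_iF(\bm\theta^\infty)>0$. By \eqref{eq:slope}, such a block has $\omega_{1,i}=1$. By \eqref{eq:bsblrate}, it contributes asymptotically $\rho d_i/n$ to the gap between the log-marginal likelihood and its limit, regardless of the dictionary and the signal-to-noise ratio. More generally, on any instance with a pruned block, reducing this gap to $\epsilon$ takes $\Theta(1/\epsilon)$ iterations as $\epsilon\to0$. The slow convergence reported in \cite{moderl} is therefore a necessary consequence of sparsity.

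Theorem~\ref{thm:bsbl} also connects VA-BSBL to the fast update of \cite{moderl}. Freeze all blocks but the $i$th at their limits. The update function studied there is then $f_i(\gamma)=\gamma/(1-\chi_i)$. If $\gamma_i^{[n]}$ has a finite limit, this limit is a fixed point of $f_i$. If block $i$ is strictly pruned, then $f_i(\gamma)>\gamma$ for all large $\gamma$, so large initial values meet the divergence criterion of \cite[Theorem~1]{moderl}.

\subsection{Fractional Powers and Logarithms Occur}
The form \eqref{eq:gamma} cannot be reduced to pure powers of $n$. Let $N=3$, $K=2$, $d_1=d_2=2$ and $\bm D_i=\bm I$, and fix $\lambda=1$. With $\beta=\sqrt2-1$, choose the dictionary and the data such that
\begin{gather*}
\bm A_1=\operatorname{diag}(0,\beta,2),\qquad\bm A_2=\operatorname{diag}(1,\beta,0),\\
(y_1^2,y_2^2,y_3^2)=(0,\,2+\sqrt2,\,\tfrac12).
\end{gather*}
We show that, for all sufficiently large initial precisions,
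\begin{equation}\label{eq:example}
\gamma_1^{[n]}\sim\sqrt{(n\ln n)/2},\qquad\gamma_2^{[n]}\sim\sqrt{2n/\ln n}.
\end{equation}

Let $\kappa=\frac13-\beta^2-\frac23\beta^3>0$. A Taylor expansion gives, as $\bm\theta\to\bm0$ in $\R_{++}^2$,
\begin{gather*}
F(\bm\theta)-F(\bm0)\sim\tfrac12\theta_1^2+\theta_1\theta_2+\kappa\theta_2^3,\\
2\chi_1\sim\theta_1^2+\theta_1\theta_2,\qquad2\chi_2\sim\theta_1\theta_2+3\kappa\theta_2^3,
\end{gather*}
and $\chi_1-\chi_2=\frac12\theta_1^2+O(\|\bm\theta\|^3)$. Hence, both variances decrease to zero. By \eqref{eq:bsblrate}, $F(\bm\theta^{[n]})-F(\bm0)$ is of exact order $1/n$. Writing $\bm\omega_1=(u,w)$, we obtain $u\ge\frac12$ and $u+w\ge1$.

If $u>\frac12$, then $\sum_n\theta_1^2<\infty$, and comparing $\chi_1$ with $\chi_2$ gives $w\ge u$. The objective gap would then be $o(1/n)$, so $u=\frac12$. If $w>\frac12$, then $\chi_2$ is summable, which contradicts $\theta_2\to0$. Thus, $w=\frac12$, and the partial sums of $\theta_1\theta_2$ are asymptotic to $2\ln\gamma_2\sim\ln n$. In view of \eqref{eq:gamma}, this forces $\theta_1\theta_2\sim1/n$. The ratio $Q_n=\theta_2/\theta_1=n^{o(1)}$ now satisfies $\Delta\ln Q_n\sim\frac12\theta_1^2\sim1/(2nQ_n)$. Therefore, $Q_n\sim\frac12\ln n$, which proves \eqref{eq:example}.

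\section{Application Example: Mirror Descent}
Consider the minimization of a general function $F$ over $\mathcal P=\{\bm\theta\in\R_+^J:\bm B\bm\theta=\bm b\}$. The Bregman divergence of the logarithmic barrier, or Burg entropy, is
\[
\mathcal D(\bm\theta,\bm\theta')=\textstyle\sum_i\big[\theta_i/\theta_i'-1-\ln(\theta_i/\theta_i')\big].
\]
Starting from a positive point of $\mathcal P$, mirror descent with step size $h>0$ computes \cite{bbt}
\begin{equation}\label{eq:md}
\bm\theta_{n+1}=\arg\min_{\bm\theta\in\mathcal P}\ h\nabla F(\bm\theta_n)^\transpose\bm\theta+\mathcal D(\bm\theta,\bm\theta_n).
\end{equation}
We use the relative smoothness condition
\begin{equation}\label{eq:relsmooth}
F(\bm\theta)\le F(\bm\theta')+\nabla F(\bm\theta')^\transpose(\bm\theta-\bm\theta')+h^{-1}\mathcal D(\bm\theta,\bm\theta')
\end{equation}
for positive $\bm\theta,\bm\theta'\in\mathcal P$.

\begin{corollary}\label{cor:mirror}
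Assume that \eqref{eq:relsmooth} holds, and that the iterates \eqref{eq:md} exist and remain in a compact set near which $F$ is analytic. Then they converge to a KKT point, and $-\ln\bm\theta_n$ has an expansion \eqref{eq:expansion}.
\end{corollary}

If $\mathcal P$ is bounded and $F$ is analytic near $\mathcal P$, the assumptions hold for all small $h$, because the barrier is strongly convex on bounded sets.

\begin{proof}
We apply Theorem~\ref{thm:general} to $hF$ with $d_i=1$. With entrywise reciprocals, the optimality condition of \eqref{eq:md} is
\begin{equation}\label{eq:mdopt}
\bm\theta_{n+1}^{-1}-\bm\theta_n^{-1}-h\nabla F(\bm\theta_n)\in\operatorname{range}\bm B^\transpose .
\end{equation}
Multiplying by $\Delta\bm\theta_n^\transpose$ and using \eqref{eq:relsmooth} gives
\[
hF(\bm\theta_{n+1})\le hF(\bm\theta_n)-\mathcal D(\bm\theta_n,\bm\theta_{n+1}).
\]
Hence, $\Delta\bm t_n\to\bm0$, and the decrease is at least $\frac13\|\Delta\bm t_n\|^2$. Multiplying \eqref{eq:mdopt} entrywise by $\bm\theta_n$ shows that the projection of $e^{\Delta\bm t_n}-\bm1$ onto $T(\bm t_n)$ is $-\bm\zeta_n$. Feasibility gives $e^{-\Delta\bm t_n}-\bm1\in T(\bm t_n)$. Thus, $\Delta\bm t_n=-\bm\zeta_n+O(\|\Delta\bm t_n\|^2)$, and \eqref{eq:H1} and \eqref{eq:H2} follow.

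Let $\bm\theta_\infty$ be the limit, and let $\mathcal N$ be the cone of nonnegative vectors supported on its zero entries. Averaging \eqref{eq:mdopt} over $n$ shows that $\nabla F(\bm\theta_\infty)$ lies in the closure of $\mathcal N+\operatorname{range}\bm B^\transpose$. This cone is polyhedral and hence closed, which is the KKT condition.
\end{proof}

\section{Conclusion}
We showed that the alternative between convergence and divergence, established in \cite{moderl} for one hyperparameter, holds for all hyperparameters of VA-BSBL simultaneously. With Jeffreys' hyperprior, the proxy converges for every dictionary, the limit is a KKT point, and pruning follows a product of rational powers of $n$ and its iterated logarithms. The underlying theorem uses no property of the marginal likelihood other than analyticity.

The results are asymptotic. They do not bound the number of iterations before \eqref{eq:gamma} becomes accurate, and they do not assert that the limit is a local maximum of the marginal likelihood. We have not treated other hyperpriors, the estimation of the matrices $\bm D_i$, or the cyclic F-BSBL iteration, whose steps do not satisfy \eqref{eq:H1}.

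\appendix

\subsection{Proof of Lemma~\ref{lem:em}}\label{app:em}
The proxy $q_{\bm x}$ is the exact conditional distribution of $\bm x$ given $\bm y$ and $\bm\theta$. For $i=0,\dots,K$, Gaussian conditioning gives
\begin{align*}
\big\langle\bm x_i^\hermitian\bm D_i\bm x_i\big\rangle_{q_{\bm x}}
&=d_i\theta_i-\theta_i^2\operatorname{tr}(\bm C^{-1}\bm A_i)\\
&\quad+\theta_i^2\,\bm y^\hermitian\bm C^{-1}\bm A_i\bm C^{-1}\bm y\\
&=d_i\theta_i-\theta_i^2\,\partial_iF .
\end{align*}
The left-hand side is positive, since $\hat{\bm\Sigma}$ is positive definite and $\bm\Phi\ne\bm0$. This proves \eqref{eq:mult}. Let $\bm\theta^+$ be the updated vector. Jensen's inequality for the complete-data likelihood ratio gives the EM bound
\[
F(\bm\theta^+)-F(\bm\theta)\le\sum_{i\in\mathcal I}d_i\Big[\ln\frac{\theta_i^+}{\theta_i}+1-\frac{\theta_i^+}{\theta_i}\Big],
\]
which is \eqref{eq:emdescent}. In particular, $F(\bm\theta^{[n]})$ is nonincreasing.

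The largest eigenvalue of $\bm C$ is at least $c_0\max_i\theta_i$. In setting (S1), $\bm C\succeq\theta_0\bm I$ with $\theta_0$ fixed, so the iterates are bounded.

In setting (S2), let $\vartheta$ be the largest number such that the blocks with $\theta_i\ge\vartheta$, $i=0,\dots,K$, span the whole space. There are finitely many sets of blocks, so $\bm C\succeq c_0\vartheta\bm I$. The blocks with $\theta_i>\vartheta$ span a proper subspace. By (S2), some unit vector $\bm e$ orthogonal to it has $|\bm e^\hermitian\bm y|\ge c_0$. Hence,
\[
\bm y^\hermitian\bm C^{-1}\bm y\ge|\bm e^\hermitian\bm y|^2/(\bm e^\hermitian\bm C\bm e)\ge c_0/\vartheta
\]
and
\[
F\ge(N-1)\ln(c_0\vartheta)+\ln\big(c_0\max_i\theta_i\big)+c_0/\vartheta .
\]
Since $\max_i\theta_i\ge\vartheta$, this bounds $\vartheta$ away from zero, and then bounds $\max_i\theta_i$ from above. In both settings, the closure of the set of iterates has the stated properties.

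\subsection{Proof of Lemma~\ref{lem:euler}}\label{app:euler}
We use the following form of Hironaka's rectilinearization theorem. Let $X\subseteq\R_{++}^J$ and $u:X\to\R_{++}$ be globally subanalytic. Then $X$ is the union of the images of finitely many maps $\phi:(0,1)^l\to X$, $l\ge0$, such that $u(\phi(\bm s))$ and each entry of $\phi(\bm s)$ have the form
\[
s_1^{e_1}\cdots s_l^{e_l}\,U(\bm s).
\]
Here, the exponents are integers, and $U$ is analytic and positive on a neighborhood of $[0,1]^l$.

To obtain this form, apply \cite[Theorem~0.2]{bm} to the graph of $u$ in the compact product of $J+1$ projective lines. This covers the graph by analytic images of bounded parts of finitely many quadrants. On the span of each quadrant, use \cite[Corollary~4.9]{bm} to bring its coordinates and the pulled-back projective coordinates to normal crossings simultaneously. Then split the resulting local charts into quadrants.

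Apply this to $g$ as a function of $\bm\theta$, and set $s_j=e^{-\sigma_j}$. In each chart,
\[
\bm t=\sum_j\sigma_j\bm\mu_j+\bm u(\bm s),\quad-\ln g=\sum_j\sigma_j\nu_j+u_0(\bm s),
\]
where $(\bm\mu_j,\nu_j)$ are integer vectors and $\bm u$, $u_0$ are analytic near the closed cube. This proves \eqref{eq:trop}. The vector $\partial\bm t/\partial\sigma_j$ is tangent to $\mathcal M$, so the chain rule gives
\[
\nu_j+O(e^{-\sigma_j})=\big\langle\bm p,\,\bm\mu_j+O(e^{-\sigma_j})\big\rangle,
\]
which is \eqref{eq:euler}.

If $g(\bm t)$ is small enough, then by \eqref{eq:trop} some $j$ with $\nu_j\ne0$ satisfies $Ce^{-\sigma_j}\le\frac12$. For this $j$,
\[
1\le|\nu_j|\le\|\bm\mu_j\|\,\|\bm p\|+\tfrac12(1+\|\bm p\|),
\]
which bounds $\|\bm p\|$ from below.

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}
Restrict $F$ to a finite union of bounded open boxes that covers $\mathcal K$ and whose closure lies in the domain of analyticity. Let $f(\bm t)=F(e^{-\bm t})-F_\infty$. Then $f$ and $\bm\zeta$ are globally subanalytic in $\bm\theta$, and they are defined on balls of a fixed radius around the points $\bm t_n$.

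Each derivative of $f$ is bounded, since $\partial/\partial t_i=-\theta_i\,\partial/\partial\theta_i$. The orthogonal projector $\bm P$ onto $T(\bm t)=e^{\bm t}\circ\ker\bm B$ satisfies
\[
\partial\bm P/\partial t_i=(\bm I-\bm P)\bm E_i\bm P+\bm P\bm E_i(\bm I-\bm P),
\]
where $\bm E_i$ projects onto the $i$th axis. Hence, each derivative of $\bm P$, and thus of $\bm\zeta$, is bounded.

By \eqref{eq:H2}, $z_n=\|\bm\zeta_n\|\to0$. If $z_n=0$ for some large $n$, the sequence is constant from then on by \eqref{eq:H1}. Otherwise, define
\begin{align*}
g&=f-\tfrac14\|\bm\zeta\|^2, & g_n&=g(\bm t_n),\\
\bm\xi_n&=\bm\zeta_n-\tfrac12\,\mathrm d\bm\zeta(\bm t_n)[\bm\zeta_n], & \bm\tau_n&=\bm t_n-\tfrac12\bm\zeta_n .
\end{align*}
On tangent vectors, the form $\ip{\mathrm d\bm\zeta[\cdot]}{\cdot}$ is the Riemannian Hessian of $f$ on $\mathcal M$ and is therefore symmetric. It follows that $\bm\xi_n$ is a gradient of $g$ at $\bm t_n$. Taylor's formula and \eqref{eq:H1} give
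\begin{align}
\tfrac12(\bm\zeta_n+\bm\zeta_{n+1})&=\bm\xi_n+O(z_n^2),\label{eq:mid}\\
\Delta\bm\tau_n&=-\bm\xi_n+O(z_n^2).\label{eq:dtau}
\end{align}

The segment from $\bm\theta_n$ to $\bm\theta_{n+1}$ defines a curve $\bm t(s)$ in $\mathcal M$, $0\le s\le1$, with velocity $-\bm\zeta_n+O(z_n^2)$. Along it, $\bm\zeta(\bm t(s))=\bm\zeta_n-s\,\mathrm d\bm\zeta(\bm t_n)[\bm\zeta_n]+O(z_n^2)$. Integration yields
\begin{equation}\label{eq:df}
f(\bm t_n)-f(\bm t_{n+1})=\ip{\bm\xi_n}{\bm\zeta_n}+O(z_n^3).
\end{equation}
Together with \eqref{eq:H2}, this shows that $c_0z_n\le\|\bm\xi_n\|\le Cz_n$. By \eqref{eq:mid},
\[
\tfrac14\big(z_{n+1}^2-z_n^2\big)=\ip{\bm\xi_n}{\bm\xi_n-\bm\zeta_n}+O(z_n^3).
\]
Adding this to \eqref{eq:df}, we obtain
\begin{equation}\label{eq:dg}
g_n-g_{n+1}=\|\bm\xi_n\|^2\big(1+O(z_n)\big).
\end{equation}

Thus, $g_n$ decreases strictly to zero and $z_n^2=O(g_n-g_{n+1})$. Restrict $g$ to the part of $\mathcal M$ where it is positive, and put $h_n=1-Cz_n$ with $C$ large. Then \eqref{eq:D1} holds with $\varepsilon=\frac12$, \eqref{eq:D2} follows from \eqref{eq:dg}, and \eqref{eq:D3} follows from \eqref{eq:dtau}. Finally, $f(\bm t_n)=g_n+\frac14z_n^2$ gives \eqref{eq:Fg}.

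\subsection{Proof of Lemma~\ref{lem:direction}}\label{app:direction}
By \eqref{eq:N1} and \eqref{eq:N2}, $\Delta\bm\tau_n=O(\Delta\ell_n)$. Hence, $\bm w_n=\bm\tau_n/\ell_n$ is bounded.

\subsubsection*{Step 1, linear relations}
Apply Lemma~\ref{lem:euler} to $g$. Let $\mathcal S$ be the finite family of subspaces of $V\times\R$ spanned by subsets of $\{(\bm\Pi\bm\mu,\nu):(\bm\mu,\nu)\in\mathcal E\}$. These subspaces are rational.

For $\eta\in(0,\varepsilon]$, let $S_n(\eta)\in\mathcal S$ be spanned by those pairs $(\bm\Pi\bm\mu_j,\nu_j)$ at the point $\bm t_n$ for which $\sigma_j\ge\eta\ell_n$. From \eqref{eq:trop} and \eqref{eq:D1},
\begin{equation}\label{eq:near}
\operatorname{dist}\big((\bm w_n,1),S_n(\eta)\big)\le C\eta+C/\ell_n
\end{equation}
with $C$ independent of $\eta$. Since $\Delta\bm\tau_n\in V$, \eqref{eq:N2} gives $k_n(\bm I-\bm\Pi)\bm p_n=O(g_n^\varepsilon\delta_n)$. Combining this with \eqref{eq:euler} and \eqref{eq:N1} shows that
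\begin{equation}\label{eq:relation}
k_n|\ip{\bm p_n}{\bm\mu}-\nu|\le Cg_n^\eta\delta_n\|(\bm\mu,\nu)\|
\end{equation}
for the generators $(\bm\mu,\nu)$ of $S_n(\eta)$. Only finitely many generating sets occur, so \eqref{eq:relation} holds on all of $S_n(\eta)$.

For $\bm w\in V$, choose $\eta(\bm w)$ so small that $C\eta(\bm w)$ is less than the distance from $(\bm w,1)$ to each member of $\mathcal S$ that does not contain it. By \eqref{eq:near}, along any subsequence with $\bm w_n\to\bm w$ we eventually have
\begin{equation}\label{eq:member}
(\bm w,1)\in S_n(\eta(\bm w)).
\end{equation}

Let $\mathcal W$ be the set of minimum-norm points of the nonempty affine spaces $\{\bm\mu:(\bm\mu,1)\in S\}$, $S\in\mathcal S$. It is a finite set of rational vectors. We show that $\bm w_n$ converges to a point of $\mathcal W$.

\subsubsection*{Step 2, a Lyapunov inequality}
If $\Delta\ell_n=0$, then $\bm w_{n+1}=\bm w_n$, and we ignore the index $n$. Otherwise, put
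\[
\bm u_n=\frac{\Delta\bm\tau_n}{\Delta\ell_n},\qquad\beta_n=\frac{k_n}{\Delta\ell_n},\qquad r_n=\frac{\Delta\ell_n}{\ell_{n+1}}\in(0,1).
\]
Then $\bm w_{n+1}=(1-r_n)\bm w_n+r_n\bm u_n$. We have $\sum_nr_n=\infty$, since $1-r_n=\ell_n/\ell_{n+1}$ and $\ell_n\to\infty$. By \eqref{eq:N1} and \eqref{eq:N2}, $\bm u_n$ and $\beta_n$ are bounded, and
\[
\bm u_n=\beta_n\bm p_n+o(1),\qquad\|\bm u_n\|^2\le\beta_n+o(1).
\]

Let $(\bm w,\bm u,\beta)$ be a limit point of $(\bm w_n,\bm u_n,\beta_n)$. Pass to a subsequence converging to it on which $S_n(\eta(\bm w))=S$ is constant. Dividing \eqref{eq:relation} by $\Delta\ell_n$ gives $\ip{\bm u}{\bm\mu}=\beta$ whenever $(\bm\mu,1)\in S$. By \eqref{eq:member}, this includes $\bm\mu=\bm w$. Two conclusions follow.

First, $\ip{\bm u}{\bm w}=\beta\ge\|\bm u\|^2$, that is, $\|\bm u\|^2\le\|\bm w\|^2-\|\bm u-\bm w\|^2$. This holds at every limit point, so convexity of the squared norm gives
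\begin{equation}\label{eq:lyap}
\|\bm w_{n+1}\|^2\le\|\bm w_n\|^2-r_n\big(\|\bm u_n-\bm w_n\|^2-o(1)\big).
\end{equation}

Second, if $\bm u=\bm w$, then $\ip{\bm w}{\bm\mu-\bm w}=0$ whenever $(\bm\mu,1)\in S$, so $\bm w\in\mathcal W$. Thus, for every closed set $Z$ disjoint from $\mathcal W$, there is $c_0>0$ such that
\begin{equation}\label{eq:strict}
\|\bm w_{n+1}\|^2\le\|\bm w_n\|^2-c_0r_n\quad\text{if }\bm w_n\in Z .
\end{equation}

\subsubsection*{Step 3, convergence}
By \eqref{eq:lyap}, the upward increments of $\|\bm w_n\|^2$ tend to zero. By \eqref{eq:strict}, this sequence eventually cannot cross upward any given closed interval of positive length that avoids the finite set $\{\|\bm w\|^2:\bm w\in\mathcal W\}$. Hence, it converges. Now \eqref{eq:lyap} gives $r_n\|\bm u_n-\bm w_n\|^2\to0$, and so $\Delta\bm w_n\to\bm0$.

Suppose that $\bm w\notin\mathcal W$ is a limit point. Take a closed ball $Z$ of radius $2\varrho$ around $\bm w$ that is disjoint from $\mathcal W$. Since $\|\Delta\bm w_n\|\le Cr_n$, moving from within distance $\varrho$ of $\bm w$ to the outside of $Z$ decreases $\|\bm w_n\|^2$ by at least $c_0\varrho/C$. This is impossible for large $n$, so the sequence eventually stays in $Z$. Then \eqref{eq:strict} contradicts $\sum_nr_n=\infty$.

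All limit points therefore lie in the finite set $\mathcal W$. Since $\Delta\bm w_n\to\bm0$, the sequence converges to some $\bm\omega\in\mathcal W$. Finally, \eqref{eq:member} and \eqref{eq:relation} with $(\bm\mu,\nu)=(\bm\omega,1)$ give \eqref{eq:sharp}.

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}
Decrease $\varepsilon$ so that \eqref{eq:sharp} holds, and write $e_n=g_n^\varepsilon\delta_n$. This sequence is summable by \eqref{eq:sum}. By \eqref{eq:D1}, $k_n=(1+o(1))h_ng_n$, and in particular $k_n\to0$.

\subsubsection*{Case $\bm\omega=\bm0$}
Here, \eqref{eq:sharp} reads $k_n=O(e_n)$. By \eqref{eq:N1},
\[
k_n\|\bm p_n\|\le\sqrt{k_n\delta_n}=O(g_n^{\varepsilon/2}\delta_n).
\]
Hence, $\sum_n\|\Delta\bm\tau_n\|<\infty$, and $\bm\Pi\bm t_n$ converges. Moreover, $h_n=O(g_n^\varepsilon\delta_n/g_n)$ and $\delta_n/g_n\le1/g_{n+1}-1/g_n$. Summation gives $H_n=o(1/g_n)$.

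\subsubsection*{Case $\bm\omega\ne\bm0$, motion along $\bm\omega$}
Put $\bm\alpha=\bm\omega/\|\bm\omega\|^2$ and $\bm q_n=\bm p_n-\bm\alpha$. Then \eqref{eq:sharp} reads $k_n\ip{\bm q_n}{\bm\alpha}=O(e_n)$, and \eqref{eq:N2} gives
\begin{equation}\label{eq:along}
\ip{\bm\alpha}{\Delta\bm\tau_n}=k_n\|\bm\alpha\|^2+O(e_n).
\end{equation}
Define
\[
\Lambda(\bm t)=-\ln g(\bm t)-\ip{\bm\alpha}{\bm t},\qquad\Lambda_n=\ell_n-\ip{\bm\alpha}{\bm\tau_n}.
\]
The function $e^{-\Lambda}=g\prod_i\theta_i^{-d_i\alpha_i}$ is admissible because $\bm\alpha$ is rational. The vector $\bm q_n$ is a gradient of $\Lambda$ at $\bm t_n$. Since $\bm\alpha\in V$, \eqref{eq:D1} gives $\Lambda(\bm t_n)=\Lambda_n+O(g_n^\varepsilon)$. By \eqref{eq:along},
\begin{equation}\label{eq:dLambda}
\Delta\Lambda_n=\big(\Delta\ell_n-k_n\|\bm p_n\|^2\big)+k_n\|\bm q_n\|^2+O(e_n).
\end{equation}
The first two terms are nonnegative, so $\Lambda_n$ has a limit $\Lambda_\infty\in(-\infty,\infty]$.

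Suppose that $\Lambda_\infty=\infty$. Lemma~\ref{lem:euler}, applied to $e^{-\Lambda}$, bounds $\|\bm q_n\|$ away from zero. Hence, $\|\bm q_n\|^2\ge c_0\|\bm p_n\|^2$ for some $c_0\in(0,1]$, and \eqref{eq:dLambda} gives $\Delta\Lambda_n\ge c_0\Delta\ell_n-Ce_n$. This contradicts $\Lambda_n/\ell_n\to1-\ip{\bm\alpha}{\bm\omega}=0$. Therefore, $\Lambda_\infty$ is finite. By \eqref{eq:dLambda} and \eqref{eq:sum},
\begin{equation}\label{eq:tail}
\textstyle\sum_n|\Delta\Lambda_n|<\infty,\qquad\Lambda_\infty-\Lambda_n\ge-Cg_n^\varepsilon .
\end{equation}

It follows from \eqref{eq:along} and \eqref{eq:tail} that
\begin{equation}\label{eq:clock}
\Delta\ell_n=k_n\|\bm\alpha\|^2+\varsigma_n,\qquad\textstyle\sum_n|\varsigma_n|<\infty .
\end{equation}
Thus, $\Delta\ell_n\to0$ and
\[
\frac1{g_{n+1}}-\frac1{g_n}=(1+o(1))\|\bm\alpha\|^2h_n+O\Big(\frac{|\varsigma_n|}{g_n}\Big).
\]
By Kronecker's lemma, $\sum_{j<n}|\varsigma_j|/g_j=o(1/g_n)$. Summation therefore gives $g_nH_n\to\|\bm\alpha\|^{-2}=\|\bm\omega\|^2$. Both $\ell_n-\ln H_n$ and $\Lambda_n$ converge, and so does \eqref{eq:component}.

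\subsubsection*{Case $\bm\omega\ne\bm0$, the new structure}
Fix a rational $\kappa\in(0,\varepsilon/2]$ and let
\[
g'=\Lambda_\infty-\Lambda+g^\kappa,\qquad g_n'=\Lambda_\infty-\Lambda_n+g_n^\kappa .
\]
We restrict $g'$ to the open set where $|\Lambda-\Lambda_\infty|<1$ and $g'>0$. It is admissible, because the logarithm is applied to $e^{-\Lambda}$ only on a compact subinterval of $\R_{++}$. Let $\bm\tau_n'$ be the projection of $\bm\tau_n$ onto $V\cap\bm\omega^\perp$, and set
\begin{gather*}
\eta_n=\kappa g(\bm t_n)^\kappa,\qquad\bm\xi_n'=-(\bm q_n+\eta_n\bm p_n),\\
h_n'=k_n/(1+2\eta_n).
\end{gather*}
By \eqref{eq:tail}, $g_n'\ge\frac12g_n^\kappa$, and clearly $g_n'\to0$. The errors in the new positions and values are $O(g_n^\varepsilon)=O((g_n')^2)$. Hence, $\bm t_n$ lies in the domain of $g'$, and \eqref{eq:D1} holds with exponent one. The vector $\bm\xi_n'$ is a gradient of $g'$ at $\bm t_n$.

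Since $e_n=o(\eta_n\delta_n)$, \eqref{eq:dLambda} and \eqref{eq:sum} give
\begin{equation}\label{eq:newdescent}
g_n'-g_{n+1}'\ge k_n\|\bm q_n\|^2+\tfrac12\eta_n\delta_n .
\end{equation}
The Cauchy--Schwarz inequality gives
\[
\|\bm\xi_n'\|^2\le(1+2\eta_n)\big(\|\bm q_n\|^2+\tfrac12\eta_n\|\bm p_n\|^2\big).
\]
Since $k_n\|\bm p_n\|^2\le\delta_n$, these two inequalities prove \eqref{eq:D2} for the new structure.

Next, \eqref{eq:N2} and \eqref{eq:along} give $\Delta\bm\tau_n'=k_n\bm q_n+O(e_n)$, while \eqref{eq:N1} gives $-h_n'\bm\xi_n'=k_n\bm q_n+O(\eta_n\delta_n)$. By \eqref{eq:newdescent}, both errors are $O(g_n'-g_{n+1}')$, which proves \eqref{eq:D3}. Finally, $h_n'$ is bounded, and \eqref{eq:clock} yields
\[
H_n'\sim\textstyle\sum_{j<n}k_j\sim\|\bm\omega\|^2\ell_n\sim\|\bm\omega\|^2\ln H_n .
\]

\end{document}
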